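# A short proof of asymptotic unbiasedness for the generalized AIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Akaike information criterion (AICg) of Mitchell, Allman and Rhodes is designed for parameter spaces with singularities and boundaries. Their main theorem states that its expectation is asymptotically equivalent to its target. We give a proof based on one exact identity and one inequality. It needs no quadratic expansion of the log-likelihood, no tangent cone, and no limiting distribution for the estimator. The theorem cannot be proved exactly as printed, since it fails for a trinomial model meeting all of its assumptions. Under those same assumptions, we show that it holds precisely when a tail term vanishes. This is automatic for compact connected parameter spaces and for normal models. It also holds for the trinomial models of phylogenomics, once estimated probabilities are kept at least $1/n$.

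## 1. Introduction

An information criterion is usually justified by showing that its expectation approaches a measure of predictive loss. For the AIC [1], with likelihood $L$, generating parameter $\theta_0\in\Theta_0$ and maximum likelihood estimator (MLE) $\hat\theta_n\in\Theta_0$, this measure is the *target*
$$
\Delta_n=\mathbb E_0\Big\{\mathbb E_0\{-2\log L(\theta)\}\big|_{\theta=\hat\theta_n}\Big\}.
$$
The usual correction $2\dim\Theta_0$ can miss the target at a singularity or boundary of $\Theta_0$. Mitchell, Allman and Rhodes [11] therefore defined, for i.i.d. observations with average $\bar Z_n$ and Fisher information $\mathcal I$,
$$
\mathrm{AICg}=-2\log L(\hat\theta_n)+2\,\mathbb E_0\big\{n(\bar Z_n-\theta_0)^T\mathcal I(\theta_0)(\hat\theta_n-\theta_0)\big\}.
$$
Their Theorem 3.2 asserts that
$$
\mathbb E_0\{\mathrm{AICg}\}-\Delta_n\to0. \tag{1}
$$

The proof in [11], the only one known to us, posits a quadratic expansion of the log-likelihood and approximates the two terms of (1) separately. In both approximations an $o_p(1)$ remainder is taken to have expectation $o(1)$. Such steps need moment bounds, as Findley and Wei [9] emphasized for the ordinary AIC. Here the assumptions do not supply them, and (1) can fail.

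We subtract the two terms before approximating either. Their quadratic parts cancel, leaving a single random variable $R_n$. We bound it using the fact that $\hat\theta_n$ has likelihood at least that of $\theta_0$. This shows that estimates near $\theta_0$ contribute nothing in the limit, whatever singularity or boundary $\Theta_0$ has there. Only rare, distant estimates can make (1) fail.

The closest earlier idea is Efron's covariance formula [7, 8]: in an exponential family, the exact bias correction is twice the covariance of the data with the estimated natural parameter. Our first step is a version of that formula, starting from the exact correction as written by Cavanaugh [4]. Anraku [2] studied the correction under order restrictions, and LaMont and Wiggins [10] computed it for singular and constrained normal models. Comparing the likelihoods at $\hat\theta_n$ and $\theta_0$ is the familiar "basic inequality" of M-estimation. We also adapt the theorem of Wijsman [14] and Müller-Funk, Pukelsheim and Witting [12] that attaining the Cramér–Rao bound forces an exponential family. The version we need is proved in full.

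Section 2 sets out the assumptions, and Section 3 proves the main theorem, with one proposition deferred to Appendix A. Section 4 treats the models of [11] and gives the counterexample. Section 5 compares the two proofs.

## 2. Definitions and assumptions

### 2.1. Definitions

Let $\Theta_0\subseteq\Theta\subseteq\mathbb R^k$ be semialgebraic. For $\theta\in\Theta$, let $P_\theta$ be a distribution on $\mathbb R^k$ with density $p_\theta$ relative to a measure $\nu$, and let $L(\theta)=\prod_{i=1}^n p_\theta(Z_i)$.

Following [6, 11], the family is *regular at* $\theta$ when four conditions hold.

1. The point $\theta$ is interior to $\Theta$.
2. There is a score $s_\theta$ with $\sqrt{p_{\theta+h}}=\sqrt{p_\theta}\,(1+\frac12h^Ts_\theta)+o(\|h\|)$ in $L^2(\nu)$, and $\mathcal I(\theta)=\mathbb E_\theta\{s_\theta s_\theta^T\}$ is invertible.
3. For some real-valued $\dot l\in L^2(P_\theta)$, we have $|\log p_{\theta_1}-\log p_{\theta_2}|\le\dot l\,\|\theta_1-\theta_2\|$ for all $\theta_1,\theta_2$ near $\theta$. In particular, these densities are positive on the same set.
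4. The MLE over $\Theta$ is consistent at $\theta$.

Taking logarithms in condition 2 gives
$$
\frac{\log(p_{\theta+h}/p_\theta)-h^Ts_\theta}{\|h\|}\to0\quad\text{in $P_\theta$-probability as }h\to0. \tag{2}
$$

### 2.2. Assumptions

The assumptions are those of [11]. They are properties of the model, holding whichever $\theta_0\in\Theta_0$ generates the data.

**Assumption 1.** The family is regular at $\theta_0$.

**Assumption 2.** The set $\Theta_0$ is Chernoff regular at $\theta_0$, and the MLE $\hat\theta_n$ over $\Theta_0$ is consistent.

**Assumption 3.** Under $P_{\theta_0}$, the i.i.d. observations $Z_i\in\Theta$ have mean $\theta_0$ and covariance $\mathcal I(\theta_0)^{-1}$.

Every semialgebraic set is Chernoff regular [6, Lemma 3.3], and we never use this property. Of $\hat\theta_n$ we use only consistency and $L(\hat\theta_n)\ge L(\theta_0)$, so any $\Theta_0$-valued estimator with these two properties is allowed. For (1) to be meaningful, we take $\log L(\theta_0)$, $\log L(\hat\theta_n)$ and the variable in the AICg correction to be integrable.

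**Example 2.1.** Imposing the assumptions at just one point would not suffice. Let $P_\theta=\mathcal N(-\theta,1)$ and $\Theta_0=\Theta=\mathbb R$. All three assumptions hold at $\theta_0=0$. However, $\hat\theta_n=-\bar Z_n$, so the AICg correction is $-2$, while the exact correction is $2$.

## 3. Asymptotic unbiasedness of the AICg

Fix the generating parameter and apply $x\mapsto\mathcal I(\theta_0)^{1/2}(x-\theta_0)$ to both observations and parameters. This preserves the assumptions and the difference in (1). We may thus suppose that $\theta_0=0$ and that $\mathcal I(\theta_0)$ is the identity.

Write $\ell_\theta=\log(p_\theta/p_0)$, and let $K(\theta)=-\mathbb E_0\{\ell_\theta\}\in[0,\infty]$ be the Kullback–Leibler divergence. Define
$$
R_n=\sum_{i=1}^n\ell_{\hat\theta_n}(Z_i)+nK(\hat\theta_n)-n\bar Z_n^T\hat\theta_n .
$$

**Lemma 3.1.** $\Delta_n-\mathbb E_0\{\mathrm{AICg}\}=2\,\mathbb E_0\{R_n\}$.

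*Proof.* With $c_n=\mathbb E_0\{-2\log L(0)\}$, the definitions read
$$
\Delta_n=c_n+2n\,\mathbb E_0\{K(\hat\theta_n)\},\qquad
\mathbb E_0\{\mathrm{AICg}\}=c_n-2\,\mathbb E_0\Big\{\sum_i\ell_{\hat\theta_n}(Z_i)-n\bar Z_n^T\hat\theta_n\Big\}.
$$
Subtract. ∎

*Remark 1.* This lemma already replaces the whole calculation in [11]. That calculation starts from
$$
-2\log L(\theta)=n\|\bar Z_n-\theta\|^2+c+\rho_n(\theta).
$$
With $\bar\rho_n(\theta)=\mathbb E_0\{\rho_n(\theta)\}$, it then treats $\mathbb E_0\{\bar\rho_n(\hat\theta_n)\}$ and $\mathbb E_0\{\rho_n(\hat\theta_n)\}$ as $o(1)$. Substitution shows that $2\,\mathbb E_0\{R_n\}$ is exactly the difference of these two numbers. So Lemma 3.1 gives (1) whenever those steps are valid. The rest of this section does without them.

Let $C$ be the connected component of $\Theta_0$ containing $0$. A semialgebraic set has finitely many components, so $C$ contains all points of $\Theta_0$ near $0$.

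**Proposition 3.2.** Under Assumptions 1 and 3, $K$ is finite and continuous on $C$. There is a continuous $\eta:C\to\mathbb R^k$ such that, for $z$ outside one $P_0$-null set,
$$
\ell_\theta(z)=\eta(\theta)^Tz-K(\theta)\qquad\text{for all }\theta\in C. \tag{3}
$$
As $\theta\to0$ in $C$,
$$
\eta(\theta)=\theta+o(\|\theta\|),\qquad K(\theta)\ge\big(\tfrac14+o(1)\big)\|\theta\|^2. \tag{4}
$$

For normal and trinomial families, and hence for the models of [11], this can be read off from the density: $\eta$ is the natural parameter. Appendix A proves it in general.

**Theorem 3.3.** Under Assumptions 1–3, for every sufficiently small $\delta>0$,
$$
\Delta_n-\mathbb E_0\{\mathrm{AICg}\}=2\,\mathbb E_0\big\{R_n\mathbf 1(\|\hat\theta_n\|>\delta)\big\}+o(1). \tag{5}
$$
Thus (1) holds if and only if the expectation on the right tends to zero. In particular, (1) holds if $\Theta_0$ is compact and connected, or if the $R_n$ are uniformly integrable.

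*Proof.* For nonzero $\theta\in C$, the distributions $P_\theta$ and $P_0$ have different means, so $K(\theta)>0$. Set
$$
\varepsilon(\theta)=\frac{\|\eta(\theta)\|\,\|\eta(\theta)-\theta\|}{K(\theta)},\qquad\varepsilon(0)=0.
$$
By Proposition 3.2, $\varepsilon$ is continuous on $C$, including at $0$.

Suppose $\hat\theta_n\in C$. By (3),
$$
R_n=n\bar Z_n^T\big(\eta(\hat\theta_n)-\hat\theta_n\big).
$$
Also by (3), the inequality $L(\hat\theta_n)\ge L(0)$ gives $K(\hat\theta_n)\le\|\bar Z_n\|\,\|\eta(\hat\theta_n)\|$. Therefore
$$
|R_n|\le n\|\bar Z_n\|\,\|\eta(\hat\theta_n)-\hat\theta_n\|\le n\|\bar Z_n\|^2\,\varepsilon(\hat\theta_n). \tag{6}
$$

The nonnegative variables $n\|\bar Z_n\|^2$ converge in distribution to $\chi^2_k$ and have the same mean $k$ as their limit. They are therefore uniformly integrable [3, Theorem 3.6].

Let $N$ be any measurable subset of $C$ on which $\varepsilon$ is bounded. Then $\varepsilon(\hat\theta_n)\mathbf 1(\hat\theta_n\in N)$ is bounded, and by consistency it tends to zero in probability. So (6) gives
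$$
\mathbb E_0\{|R_n|\mathbf 1(\hat\theta_n\in N)\}\to0.
$$

For small $\delta$ we may take $N=\{\theta\in\Theta_0:\|\theta\|\le\delta\}$, and Lemma 3.1 yields (5). If $\Theta_0$ is compact and connected, we may take $N=\Theta_0$, which yields (1). If the $R_n$ are uniformly integrable, the expectation in (5) tends to zero because $P_0(\|\hat\theta_n\|>\delta)\to0$. ∎

## 4. Applications to example models

### 4.1. Normal models

Suppose the observations are normal with mean $\theta$ and fixed covariance. After the normalization above, $\ell_\theta(z)=\theta^Tz-\frac12\|\theta\|^2$, so $R_n=0$. By Lemma 3.1, the AICg is exactly unbiased for every $n$, whatever the shape of $\Theta_0$. This is the setting in which the explicit corrections of [11, Section 4] are calculated.

### 4.2. Trinomial models

Let $\Theta$ be the closed two-dimensional simplex, with observations at its vertices, and let $\Theta_0$ be a semialgebraic subset of its interior. Assumptions 1 and 3 then hold. In the original coordinates, write $\mathbf p$ for the generating probabilities, $\hat{\mathbf p}$ for their estimate and $\mathbf f$ for the observed frequencies. Put $q=\min_jp_j$.

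For any estimator with $L(\hat\theta_n)\ge L(\theta_0)$, Pinsker's inequality gives
$$
\tfrac12\|\mathbf f-\hat{\mathbf p}\|_1^2\le\mathrm{KL}(\mathbf f\,\|\,\hat{\mathbf p})\le\mathrm{KL}(\mathbf f\,\|\,\mathbf p)\le\sum_j\frac{(f_j-p_j)^2}{p_j}.
$$
Thus $\|\hat{\mathbf p}-\mathbf p\|_1\le(1+\sqrt{2/q})\,\|\mathbf f-\mathbf p\|_1$. By Hoeffding's inequality, for each $\delta>0$ there is a $c>0$ with
$$
P_0(\|\hat\theta_n\|>\delta)=O(e^{-cn}). \tag{7}
$$
In particular, the estimator is consistent. Moreover, $0\le\sum_i\ell_{\hat\theta_n}(Z_i)\le n\log(1/q)$ and $\Theta$ is bounded. Hence, uniformly over samples,
$$
R_n=nK(\hat\theta_n)+O(n). \tag{8}
$$

The models $T1$, $T3$ and $U$ of [11] need a convention at the edge of the simplex. With positive probability, every observation falls in the first category. The likelihood then has no maximizer in $\Theta_0$, and using its maximizer in the closure makes $\Delta_n=\infty$. A mild truncation removes the problem.

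**Proposition 4.1.** Suppose $\Theta_0$ is relatively closed in the open simplex, as it is for the trinomial models of [11]. For $n\ge1/q$, let $\hat\theta_n$ maximize $L$ over the points of $\Theta_0$ whose three probabilities are all at least $1/n$. Then (1) holds.

*Proof.* These points form a compact set containing $\theta_0$. So the maximizer exists and satisfies $L(\hat\theta_n)\ge L(\theta_0)$. Since $0\le K(\hat\theta_n)\le\log n$, (7) and (8) bound the expectation in (5) by $O(e^{-cn}n\log n)$. ∎

### 4.3. A model with a non-vanishing tail term

The tail term in (5) cannot be dropped, even when the MLE always exists and every expectation is finite.

**Proposition 4.2.** There is a trinomial model satisfying Assumptions 1–3 for which $\Delta_n$ and $\mathbb E_0\{\mathrm{AICg}\}$ are always finite, but at every generating parameter
$$
\limsup_{n\to\infty}\big(\Delta_n-\mathbb E_0\{\mathrm{AICg}\}\big)=\infty.
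$$

*Proof.* Choose an irrational $\alpha\in(\frac14,\frac34)$ such that, for infinitely many $n$, some integer $j$ satisfies
$$
|\alpha-j/n|<\exp(-e^{n^2}). \tag{9}
$$
Such an $\alpha$ exists by Baire's theorem, as the numbers with this property form a dense $G_\delta$ set. Define the semialgebraic set
$$
\Theta_0=\Big\{\big((1-b)a,\ (1-b)(1-a),\ b\big):\ b=(a-\alpha)^2,\ \ a\in[\tfrac14,\tfrac34],\ \ a\ne\alpha\Big\}.
$$

As a function of $a$, the likelihood attains its maximum on $[\frac14,\frac34]$, and never at $\alpha$. Indeed, if $f_3>0$, it vanishes at $\alpha$ and is positive elsewhere. If $f_3=0$, then
$$
\tfrac1n\log L=\big[f_1\log a+(1-f_1)\log(1-a)\big]+\log\big(1-(a-\alpha)^2\big). \tag{10}
$$
The derivative at $\alpha$ is $(f_1-\alpha)/(\alpha(1-\alpha))$, which is nonzero because $f_1$ is rational.

So the MLE always exists in $\Theta_0$, and it is consistent by (7). All expectations are finite, since there are finitely many samples and all estimated probabilities are positive.

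For $n$ and $j$ as in (9), consider the event $\mathbf f=(j/n,1-j/n,0)$. It has probability at least $q^n$. The two summands of (10) are strictly concave, with maxima at $j/n$ and $\alpha$, so the maximizing $a$ lies between these points. On this event, therefore,
$$
\hat p_3\le\exp(-2e^{n^2}),\qquad K(\hat\theta_n)\ge2p_3e^{n^2}-\log3.
$$
As $K\ge0$, we obtain $\mathbb E_0\{K(\hat\theta_n)\}\ge q^n(2p_3e^{n^2}-\log3)$, which tends to infinity along these $n$. Now apply (8) and Lemma 3.1. ∎

## 5. Discussion

If the remainder estimates used in [11] are granted, the proof of (1) reduces to the subtraction in Lemma 3.1. Without them, it consists of that lemma, the exponential form of the model, and inequality (6). Appendix A is needed only to recover the exponential form from the abstract assumptions. It has no counterpart in [11], where the expansion of the likelihood is stated without proof.

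Theorem 3.3 differs from the printed statement by the tail term, and Proposition 4.2 shows that this difference is unavoidable. The vanishing of that term is necessary as well as sufficient, so the condition excludes no model for which the printed theorem is true. Outside the cases treated here it must be checked for the model at hand. It concerns only estimates far from $\theta_0$, and so places no restriction on a singularity or boundary at $\theta_0$ itself.

## Appendix A. Derivation of the exponential form

We use two standard facts. Any two points of a connected component of a semialgebraic set are joined within it by a continuous path that is differentiable at all but finitely many times [13, Chapters 3, 6 and 7]. A continuous function on an interval is constant if its derivative exists and vanishes outside a countable set [5, Sections 8.5–8.6].

*Proof of Proposition 3.2.* By condition 3 and connectedness, the densities $p_\theta$, $\theta\in C$, are positive on the same set $S$. For each $z\in S$, the map $\theta\mapsto\ell_\theta(z)$ is continuous on $C$. Fix $\theta\in C$ and a path $\gamma:[0,1]\to C$ from $0$ to $\theta$ as above.

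**The score along the path is affine in $z$.** Let $m(t)=\mathbb E_{\gamma(t)}\|Z_1\|^2<\infty$. For each integer $M$, the set $\{t:m(t)\le M\}$ has at most countably many isolated points. Hence, for all but countably many $t$, the derivative $v=\gamma'(t)$ exists and there are $t_j\to t$, $t_j\ne t$, with $m(t_j)$ bounded.

Fix such a $t$. Let $p$, $s$ and $\mathcal I$ be the density, score and information at $\gamma(t)$. Put $p_j=p_{\gamma(t_j)}$ and $Y(z)=z-\gamma(t)$. By Assumption 3,
$$
\frac{\gamma(t_j)-\gamma(t)}{t_j-t}=\int Y\big(\sqrt{p_j}+\sqrt p\big)\cdot\frac{\sqrt{p_j}-\sqrt p}{t_j-t}\,d\nu .
$$
The second factor converges in $L^2(\nu)$ to $\frac12v^Ts\sqrt p$. The first is bounded in $L^2(\nu)$ and converges in $L^2$ to $2Y\sqrt p$ on bounded sets, so it converges weakly. Thus $v=\mathbb E_{\gamma(t)}\{Ys^Tv\}$. Since $Y$ has covariance $\mathcal I^{-1}$,
$$
\mathbb E_{\gamma(t)}\big\{(v^Ts-v^T\mathcal IY)^2\big\}=v^T\mathcal Iv-2v^T\mathcal Iv+v^T\mathcal Iv=0.
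$$
So $v^Ts$ is almost surely an affine function of $z$.

**The log-likelihood ratio is affine in $z$.** Fix $t_0$, and put $Q=P_{\gamma(t_0)}$. Let $g\in L^2(Q)$ be orthogonal to all affine functions. Take an interval about $t_0$ on which $\gamma$ stays in the neighborhood of $\gamma(t_0)$ given by condition 3. On this interval
$$
F(t)=\mathbb E_Q\big\{g\,(\ell_{\gamma(t)}-\ell_{\gamma(t_0)})\big\}
$$
is continuous. At all but countably many $t$, (2) and the previous step give
$$
F'(t)=\mathbb E_Q\{g\,\gamma'(t)^Ts_{\gamma(t)}\}=0,
$$
since the difference quotients are dominated by a multiple of $|g|\dot l$. Hence $F=0$ for every such $g$, and $\ell_{\gamma(t)}-\ell_{\gamma(t_0)}$ is almost surely affine. Covering $[0,1]$ by finitely many such intervals shows that $\ell_\theta$ is almost surely affine.

Take a countable dense $D\subseteq C$, and a set $S'\subseteq S$ of probability one on which every $\ell_\theta$, $\theta\in D$, is affine. As the covariance is nonsingular, $S'$ contains $k+1$ affinely independent points. For each $\theta\in C$, interpolate $\ell_\theta$ at these points by an affine function. Its coefficients are continuous in $\theta$. It agrees with $\ell_\theta$ on $S'$ for $\theta\in D$, and so by continuity for all $\theta\in C$. Taking $\mathbb E_0$ identifies its constant term as $-K(\theta)$. This proves (3) and the continuity claims.

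**The estimates at the origin.** Let $H^2=\int(\sqrt{p_\theta}-\sqrt{p_0})^2d\nu$. Condition 2 gives $4H^2=\|\theta\|^2+o(\|\theta\|^2)$. The inequality $-\log x\ge2(1-\sqrt x)$ gives $K(\theta)\ge H^2$, which is the second part of (4).

By (2), condition 3 and dominated convergence, $\ell_\theta=\theta^Ts_0+o(\|\theta\|)$ in $L^2(P_0)$. Hence
$$
\|\eta(\theta)\|^2=\operatorname{Var}_0(\ell_\theta)\le\|\theta\|^2+o(\|\theta\|^2).
$$
Next, $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ for $a,b>0$, by Cauchy–Schwarz applied to $\int_b^ax^{-1/2}dx$. With (3) and Assumption 3, this gives
$$
\eta(\theta)^T\theta=\int_S(p_\theta-p_0)\,\ell_\theta\,d\nu\ge4H^2=\|\theta\|^2+o(\|\theta\|^2).
$$
Expanding the square now yields $\|\eta(\theta)-\theta\|^2=o(\|\theta\|^2)$, the first part of (4). ∎
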